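# Mixture Models and the Parity Distribution under Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

The uniform distribution on the binary vectors of length $n$ with even parity is a mixture of $2^{n-1}$ factorizing distributions, and of no fewer. We ask what happens to this number when each bit is flipped independently with probability $\delta$. There is a sharp transition at

$$\delta_c=\tfrac12\left(1-e^{-4G/\pi}\right)=0.3442\ldots,$$

where $G$ is Catalan's constant. Exponentially many components are required for every fixed $\delta<\delta_c$, whereas $n(n+2)$ suffice for $\delta_c\le\delta\le1/2$. For $\delta\le0.066$ we determine the number of components up to a factor $1+o(1)$. We also show that the maximal value $2^{n-1}$ is lost at $\delta\sim(\log_2n)/n^2$.

## 1 Introduction

Restricted Boltzmann Machines (RBMs), Deep Belief Networks (DBNs) and Deep Boltzmann Machines (DBMs) all produce mixtures of factorizing distributions. Montúfar [1, 2] showed that $2^{n-1}$ components suffice for every distribution on $\{0,1\}^n$, and that all of them are needed when the support is the set $Z$ of vectors with an even number of ones. In [1] these distributions are proposed as a test of universal approximation.

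The proof of necessity uses only the support. Noise removes every zero, and the proof then gives no quantitative information. We therefore ask: *how much noise does the parity distribution tolerate before it becomes a small mixture?* With $\varepsilon=(1-2\delta)^n$, our answers for large $n$ are as follows.

| flip probability | minimal number of components | |
|---|---|---|
| $\delta=\lambda(\log_2n)/n^2$ | $2^{n-1}$ if $\lambda<1$, fewer if $\lambda>1$ | Theorem 12 |
| $\delta\le0.066$ | $(1+o(1))\,2^n\varepsilon/(1+\varepsilon)$ | Theorem 9 |
| fixed $\delta<\delta_c$ | exponential in $n$ | Theorem 6 |
| $\delta_c\le\delta<1/2$ | between $n$ and $n(n+2)$ | Theorem 6 |

The closest earlier results that we know concern the two ends of this range. Montúfar and Morton [3] showed that every *strong mode*, a state more probable than all its neighbors together, needs its own component. This preserves the value $2^{n-1}$ up to $\delta\sim1/n^2$. We improve this by a factor $\log_2n$, which is optimal. At the other end, Chen and Moitra [4] constructed a mixture of $O(n^2)$ components that is not uniform although all its proper marginals are. In our terms this is a noisy parity distribution with $\varepsilon=n^{-O(n)}$. We reach $\varepsilon=e^{-4Gn/\pi}$ with the same order of components, and prove that no subexponential number of components improves the constant $4G/\pi$.

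### 1.1 Mixture Models

Let $\mathcal X=\{0,1\}^n$. A *product function* has the form $f(x)=f_1(x_1)\cdots f_n(x_n)$ with non-negative factors. For $q\colon\mathcal X\to[0,\infty)$, the non-negative rank $\operatorname{rk}(q)$ is the least number of product functions with sum $q$. For a distribution this is the least number of factorizing mixture components. The mixtures of $m$ components form a compact set, so representing a distribution and approximating it arbitrarily well require the same number.

We use the following rules without comment. The rank is subadditive, and invariant under positive scaling and under flipping a coordinate. The indicator of a face of the cube is a product function, and so is every non-negative function supported on an edge. A non-negative function of $j$ coordinates has rank at most $2^j$.

### 1.2 Noisy parity distributions

For $S\subseteq[n]$ put $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$, and let $\chi=\chi_{[n]}$. Drawing a uniform element of $Z$ and flipping each bit with probability $\delta\le1/2$ gives the distribution

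$$p_\varepsilon=2^{-n}(1+\varepsilon\chi),\qquad\varepsilon=(1-2\delta)^n.$$

We study $r(n,\varepsilon):=\operatorname{rk}(p_\varepsilon)$. If signs were allowed in the factors, two terms would always suffice.

Scaled to have maximum one, $p_\varepsilon$ becomes

$$F_\gamma=1-\gamma+\gamma\chi,\qquad\gamma=\frac{\varepsilon}{1+\varepsilon}\in[0,\tfrac12].$$

For $\gamma'\le\gamma$ the function $F_{\gamma'}$ is a convex combination of $F_\gamma$ and $1$, so

$$\operatorname{rk}(F_{\gamma'})\le\operatorname{rk}(F_\gamma)+1.\tag{1}$$

For fixed $\delta>0$ the distribution $p_\varepsilon$ is exponentially close to uniform, so the difficulty lies in reproducing a small preference for $Z$. We measure this preference by the *margin*

$$\gamma(q)=\frac{\min_Zq-\max_{\mathcal X\setminus Z}q}{2\max_{\mathcal X}q}.$$

The margin of $F_\gamma$ is $\gamma$. The bounds of Section 2 depend on the margin alone.

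### 1.3 Idea for locating the transition

Write $|x|$ for the number of ones in $x$. The function $x\mapsto t^{|x|}$ is a product function for $t\ge0$, and it equals $\chi$ at $t=-1$. Thus $\chi$ can be obtained from product functions by polynomial extrapolation.

The cost of extrapolating is governed by the Cauchy measure $d\omega(u)=du/(\pi(1+u^2))$ on $\mathbb R$. The Poisson formula (see [5]) gives $\int\log|u-z|\,d\omega(u)=\log\max\{|i-z|,|i-\bar z|\}$ for $z\in\mathbb C$. Hence every non-zero polynomial $Q$ satisfies

$$\log|Q(i)|\le\int\log|Q(u)|\,d\omega(u),\tag{2}$$

with equality if all its roots are real. The resulting cost is $e^\kappa$ per variable, where

$$\kappa:=\int\log\max\{1,u^2\}\,d\omega(u)=\frac4\pi\int_1^\infty\frac{\log u}{1+u^2}\,du=\frac{4G}\pi.$$

One might expect to do better by extrapolating from products whose factors differ between coordinates. We exclude this with a random linear test that responds equally, on average, to all product functions with the same maximum. The test produces the same constant $\kappa$.

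## 2 Lower bound on the number of mixture components

Let $q$ have margin $\gamma>0$ and maximum one, and let $q=f_1+\dots+f_m$ with non-zero product functions $f_j$. Let $f_0$ be the constant function halfway between $\min_Zq$ and $\max_{\mathcal X\setminus Z}q$. Then $\chi\cdot(q-f_0)\ge\gamma$ everywhere. Denote the values of the $i$-th factor of $f_j$ at $0$ and $1$ by $a_{ji}$ and $b_{ji}$, so that

$$\prod_i\max\{a_{ji},b_{ji}\}=\max f_j\le1\qquad(0\le j\le m).\tag{3}$$

Take any numbers $A_i,B_i\ge0$. Multiplying $\chi\cdot(q-f_0)\ge\gamma$ by $\prod_iA_i^{1-x_i}B_i^{x_i}$ and summing over $x$ gives

$$\gamma\prod_{i=1}^n(A_i+B_i)\le\sum_{j=0}^m\prod_{i=1}^n|A_ia_{ji}-B_ib_{ji}|.\tag{4}$$

Two standard choices yield a first bound.

**Lemma 1.** *If $q$ has margin $\gamma>0$, then $\operatorname{rk}(q)\ge\max\{\gamma2^n,\,n\}$.*

*Proof.* Take $A_i=B_i=1$ in (4). The term $j=0$ vanishes and the others are at most one by (3). Hence $m\ge\gamma2^n$.

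If $m<n$, replace $(A_{j+1},B_{j+1})$ by $(b_{j,j+1},a_{j,j+1})$ for $0\le j\le m$. The right side of (4) then vanishes and the left side is positive, a contradiction. □

For $\delta\ge1/4$ the lemma gives only $n$. To go further we choose $A_i$ and $B_i$ at random. For $0\le s<1$, let $\mathbb E_s$ denote expectation over independent variables $A,B\in[0,1]$ with density proportional to $(u(1-u))^{-(1+s)/2}$. The next lemma rests on an integral of Pólya and Szegő [6], whose evaluation we include.

**Lemma 2.** *For $0<s<1$ and $a,b\ge0$ we have $\mathbb E_s|Aa-Bb|^s=\max\{a,b\}^s\,\mathbb E_sA^s$.*

*Proof.* By symmetry and scaling assume $a=1\ge b$. Condition on $y=Bb\in[0,1]$. It suffices to show that

$$J(y)=\int_0^1|u-y|^s\,(u(1-u))^{-(1+s)/2}\,du$$

does not depend on $y\in[0,1]$.

On the upper half plane consider $g(z)=(z-y)^sz^{-(1+s)/2}(z-1)^{-(1+s)/2}$, with principal branches. Its boundary values are real outside $[0,1]$. Their argument is $-\pi(1-s)/2$ on $(0,y)$ and $-\pi(1+s)/2$ on $(y,1)$. On both intervals, therefore, $\operatorname{Im}g=-\cos(\pi s/2)|g|$. The singularities have order less than one, and $g(z)\sim1/z$ at infinity. Cauchy's theorem on large half discs gives $\cos(\pi s/2)J(y)=\pi$. □

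**Theorem 3.** (Necessary number of mixture components) *If $q$ has margin $\gamma>0$, then for every $0<s<1$*

$$\operatorname{rk}(q)+1\ge\gamma^s\Lambda(s)^n,\qquad\text{where}\quad\Lambda(s):=\frac{\mathbb E_s(A+B)^s}{\mathbb E_sA^s}.$$

*Proof.* Raise (4) to the power $s$ and use $(\sum_jy_j)^s\le\sum_jy_j^s$. Let the pairs $(A_i,B_i)$ be independent copies of $(A,B)$ and take expectations. Lemma 2 and (3) give

$$\gamma^s\left(\mathbb E_s(A+B)^s\right)^n\le(m+1)\left(\mathbb E_sA^s\right)^n.\qquad\square$$

### 2.1 The two ends of the bound

**Lemma 4.** *As $s\to0$ we have $\log\Lambda(s)=\kappa s+o(s)$. As $s\to1$ we have $\log\Lambda(s)=\log2-(1-s)\log\sqrt2+o(1-s)$.*

*Proof.* For $0<y\le2$ the quotient $(y^s-1)/s$ tends to $\log y$ as $s\to0$, and its modulus is at most $1+|\log y|$. For $s\le1/2$ the densities are bounded by a constant times $(u(1-u))^{-3/4}$. By dominated convergence,

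$$\frac{\log\Lambda(s)}s\longrightarrow\mathbb E_0\log(A+B)-\mathbb E_0\log A.$$

Under $\mathbb E_0$ the variables have the arcsine law, for which $\mathbb E_0\log|A-y|=-\log4$ for all $y\in[0,1]$; see [5]. Conditioning as in Lemma 2 gives

$$\mathbb E_0\log|A-Bu^2|=\log\max\{1,u^2\}+\mathbb E_0\log A.$$

Integrate this against $\omega$. The order of integration can be exchanged, because $\log|A-Bu^2|\le\log\max\{1,u^2\}$. The polynomial $A-Bu^2$ has real roots, so equality holds in (2). We obtain $\mathbb E_0\log(A+B)=\kappa+\mathbb E_0\log A$, which proves the first claim.

As $s\to1$ we have $y^s=y-(1-s)y\log y+O((1-s)^2)$ uniformly on $[0,2]$. Moreover $\mathbb E_sA=1/2$, and the law of $A$ converges weakly to the uniform law on $\{0,1\}$. Thus $\mathbb E_s[A\log A]\to0$ and $\mathbb E_s[(A+B)\log(A+B)]\to\log\sqrt2$. The second claim follows. □

The integral $\mathbb E_0\log(A+B)$ is also the source of Catalan's constant in Kasteleyn's count of domino tilings [7].

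## 3 Constructions of mixtures

### 3.1 Strong noise

We first write $\varepsilon\chi$ as a signed combination of product functions, and then absorb the negative terms into the constant. Absorbing signs into a large positive term is a known device, used for instance by Hrubeš [8] for monotone circuits. Here we need its exact exponential cost.

**Proposition 5.** (Sufficient number of mixture components) *If $0\le\varepsilon\le e^{-\kappa n}$, then $r(n,\varepsilon)\le n(n+2)$.*

*Proof.* The case $n=1$ is trivial, so let $n\ge2$. The functions $f_{a,b}(x)=a^{n-|x|}b^{|x|}$ with $a,b\in[0,1]$ lie in the $(n+1)$-dimensional space of functions of $|x|$, as does $\chi$. Let $\mathcal K$ be the convex hull of all $\pm f_{a,b}$. It is compact and symmetric.

We claim that $\varepsilon\chi\in\mathcal K$. Otherwise there is a linear functional $\Phi$ with $|\Phi|\le1$ on $\mathcal K$ and $\Phi(\varepsilon\chi)>1$. The polynomial $P(t)=\Phi(x\mapsto t^{|x|})$ satisfies $|P(t)|\le\max\{1,t\}^n$ for $t\ge0$. Applying (2) to $Q(u)=P(u^2)$ gives

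$$|\Phi(\chi)|=|P(-1)|\le e^{\kappa n},$$

which contradicts $\Phi(\varepsilon\chi)>1$.

By Carathéodory's theorem, $1+\varepsilon\chi$ is therefore a convex combination of at most $n+2$ functions $1\pm f_{a,b}$. Each $1+f_{a,b}$ has rank at most two. Each $1-f_{a,b}$ has rank at most $n$, since for $g(0)=a$ and $g(1)=b$

$$1-\prod_{i=1}^ng(x_i)=\sum_{i=1}^n\bigl(1-g(x_i)\bigr)\prod_{j<i}g(x_j).\qquad\square$$

**Theorem 6.** (Critical noise level) *Let $\delta_c=(1-e^{-4G/\pi})/2$ and $\varepsilon=(1-2\delta)^n$.*

1. *For each $0\le\delta<\delta_c$ there is a $c>1$ such that $r(n,\varepsilon)\ge c^n$ for all large $n$.*
2. *For $\delta_c\le\delta<1/2$ we have $n\le r(n,\varepsilon)\le n(n+2)$ for all $n$.*

*Proof.* Put $\rho=1-2\delta$. The margin of $p_\varepsilon$ is at least $\rho^n/2$, so Theorem 3 gives

$$r(n,\rho^n)+1\ge\tfrac12\bigl(\rho^s\Lambda(s)\bigr)^n.\tag{5}$$

If $\delta<\delta_c$, then $\log\rho+\kappa>0$, and Lemma 4 gives $\rho^s\Lambda(s)>1$ for small $s$. This proves the first item. The second follows from Lemma 1 and Proposition 5. □

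By Fourier expansion, the distributions whose proper marginals are all uniform are exactly the $p_{\pm\varepsilon}$. Their total variation distance from the uniform distribution is $\varepsilon/2$. We can thus say how far moment matching constructions like that of [4] can be pushed.

**Corollary 7.** *Let $n(n+2)\le m\le e^{o(n)}$. Among the mixtures of $m$ factorizing distributions whose proper marginals are all uniform, the largest total variation distance from the uniform distribution is $e^{-4Gn/\pi+o(n)}$.*

*Proof.* Proposition 5 attains this value. Conversely, Theorem 3 gives $\varepsilon/2\le(m+1)^{1/s}\Lambda(s)^{-n/s}$. Take $n$-th roots, let $n\to\infty$, and then let $s\to0$ using Lemma 4. □

### 3.2 Weak noise

We now show that the bound $\gamma2^n$ of Lemma 1 is asymptotically exact over a wide range. As in the noiseless case, almost all components will be atoms. The others are indicators of faces, obtained from parities of subsets of the variables. Blais and Tan [9] use such partial parities to approximate the parity function by small disjunctive normal forms.

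**Lemma 8.** *If $\gamma=2^{-d}$ with an integer $1\le d\le n$, then $\operatorname{rk}(F_\gamma)\le\gamma2^n+\gamma^{-1}(3/2)^n$.*

*Proof.* Identify subsets of $[n]$ with vectors in $\mathbb F_2^n$. Let $C$ be a $d$-dimensional subspace containing $[n]$. Since $1_{C^\perp}=\gamma\sum_{S\in C}\chi_S$, we have

$$F_\gamma=1_{C^\perp}+\gamma\sum_{S\in C\setminus\{\emptyset,[n]\}}(1-\chi_S).$$

The first term is a sum of $\gamma2^n$ atoms, and $\operatorname{rk}(1-\chi_S)\le2^{|S|}$.

Choose $C$ uniformly at random. Each $S\ne\emptyset,[n]$ belongs to it with probability $(2^d-2)/(2^n-2)\le2^{d-n}$. The expected sum of $2^{|S|}$ over these members of $C$ is therefore at most $2^{d-n}3^n$. □

**Theorem 9.** (Asymptotic number of mixture components) *Fix $\sqrt3/2<\rho<1$. Uniformly for $\rho^n\le\varepsilon\le1$,*

$$r(n,\varepsilon)=(1+o(1))\,\frac{\varepsilon}{1+\varepsilon}\,2^n.$$

*This covers every fixed $\delta<(2-\sqrt3)/4=0.0669\ldots$. For fixed $\delta<1/2$ larger than $(2-\sqrt2)/4=0.1464\ldots$, the formula is too small by an exponential factor.*

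*Proof.* For the last statement put $\rho'=1-2\delta<1/\sqrt2$. Lemma 4 gives $(\rho')^s\Lambda(s)>2\rho'$ for $s$ close to one, and (5) applies.

By Lemma 1 it remains to prove $\operatorname{rk}(F_\gamma)\le(1+o(1))\gamma2^n$ for $\rho^n/2\le\gamma\le1/2$. Let $n$ be large.

*Case 1: $\gamma\ge n^{-1/2}$.* Let $k$ be the power of two in $[n^{2/3},2n^{2/3})$. Partition $[n]$ into $k$ blocks $I_\alpha$ of size at least $b=\lfloor n/k\rfloor$, indexed by $\alpha\in\mathbb F_2^{\log_2k}$. Put $\sigma(x)=\sum_\alpha\bigl(\sum_{i\in I_\alpha}x_i\bigr)\alpha$.

Let $Z_\alpha$ and $O_\alpha$ be the sets of even and of odd vectors with $\sigma(x)=\alpha$. Each has $2^{n-1}/k$ elements. The set $Z_\alpha\cup O_\beta$ is invariant under flipping any coordinate in $I_{\alpha+\beta}$. It is therefore a disjoint union of at most $2^{n-b}/k$ faces.

Choose $w_\alpha\in[0,1]$ with sum $(1-2\gamma)k$, such that $\lfloor(1-2\gamma)k\rfloor$ of them equal one. The function

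$$\frac1k\sum_{\alpha,\beta}w_\alpha1_{Z_\alpha\cup O_\beta}$$

equals $1-2\gamma$ on odd vectors and $w_\alpha$ on $Z_\alpha$. Subtracting it from $F_\gamma$ leaves a non-negative function supported on at most $2\gamma k+1$ of the sets $Z_\alpha$. Writing this remainder with atoms gives

$$\operatorname{rk}(F_\gamma)\le\gamma2^n+2^{n-1}/k+k2^{n-b}=(1+o(1))\gamma2^n.$$

*Case 2: $\gamma<n^{-1/2}$.* We apply Lemma 8 with a larger margin on part of the cube and correct the difference. Put

$$k=\lfloor\tfrac18\log_2n\rfloor,\qquad K=2^k,\qquad b=\lfloor\sqrt n\rfloor,\qquad\ell=kb=o(n).$$

Let $\gamma^+=\gamma/(1-1/K)$, and let $\gamma_0$ be the least power of two with $\gamma_0\ge\gamma^+$. Let $\theta\le1$ be the least multiple of $1/K$ with $\theta\gamma_0\ge\gamma^+$. Then

$$\gamma\le\gamma_0\le4\gamma,\qquad\theta\gamma_0=(1+O(1/K))\gamma,\qquad\lambda:=\frac\gamma{\theta\gamma_0}\le1-\frac1K.$$

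Since $\log_2(1/\gamma)\le n-\ell$, there are enough variables for each use of Lemma 8 below.

Split the first $\ell$ coordinates into blocks $I_1,\dots,I_k$ of size $b$, and write $I_T=\bigcup_{i\in T}I_i$. Select $\theta K$ of the $K$ possible vectors of block parities. Let $Y$ be the set of states whose vector of block parities is selected. Fourier expansion gives

$$1_Y/\theta=1+\sum_{\emptyset\ne T\subseteq[k]}c_T\chi_{I_T},\qquad|c_T|\le1.$$

Consequently

$$F_\gamma=\lambda1_YF_{\gamma_0}+\bigl[1-\gamma-\lambda(1-\gamma_0)1_Y\bigr]-\gamma\sum_{T\ne\emptyset}c_T\chi_{[n]\setminus I_T}.\tag{6}$$

The set $Y$ consists of $\theta2^\ell$ faces of dimension $n-\ell$. On each of them $F_{\gamma_0}$ restricts, up to a flip, to the same function in $n-\ell$ variables. By Lemma 8 the first term of (6) has rank at most $\theta\gamma_02^n+2^\ell\gamma^{-1}(3/2)^n$.

The bracket in (6) is at least $(1-\lambda)(1-\gamma_0)\ge1/(2K)$. Move the constant $1/(2K^2)$ from the bracket to each of the last $K-1$ terms. What is left of the bracket is a non-negative function of $\ell$ coordinates, of rank at most $2^\ell$.

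Each of the last terms is now proportional to $1-2K^2\gamma c_T\chi_{[n]\setminus I_T}$. Up to scaling and a flip, this is a noisy parity in between $n-\ell$ and $n-b$ variables. Its margin is at most $\gamma_1:=2K^2\gamma_0$, which is a power of two and at most $1/2$. By (1) and Lemma 8, its rank is at most $\gamma_12^{n-b}+\gamma^{-1}(3/2)^n+1$.

Adding up,

$$\operatorname{rk}(F_\gamma)\le\theta\gamma_02^n+8K^3\gamma2^{n-b}+2^{o(n)}\gamma^{-1}(3/2)^n.$$

The first term is $(1+o(1))\gamma2^n$ and the second is $o(\gamma2^n)$. The third is also $o(\gamma2^n)$, because $\gamma^2\ge\rho^{2n}/4$ and $\rho^2>3/4$. □

## 4 Test distributions with full support

The test in [1] uses distributions that need all $2^{n-1}$ components. We now determine how much mass may lie outside $Z$ before this property is lost. If $q\le1$ outside $Z$, the criterion of strong modes [3] applies once $q>n$ on $Z$. About $n/\log_2n$ is already enough.

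**Proposition 10.** (Criterion for the maximal number of components) *Let $L>0$. If $0\le q\le1$ outside $Z$ and $q\ge n/L+L2^L$ on $Z$, then $\operatorname{rk}(q)=2^{n-1}$.*

*Proof.* A partition of the cube into edges gives the upper bound. For the lower bound, write $q$ as a sum of non-zero product functions. For a component $f$ and a state $x$ with $f(x)>0$, put

$$D_f(x)=\sum_{i=1}^n\frac{f(x\oplus e_i)}{f(x)}.$$

Call $f$ *concentrated* at $x$ if $f(x)>0$ and $D_f(x)\le L$.

For $x\in Z$ we have $\sum_ff(x)D_f(x)\le\sum_iq(x\oplus e_i)\le n$. The components that are not concentrated at $x$ thus contribute at most $n/L$ to $q(x)$. Those that are concentrated at $x$ contribute at least $L2^L$.

Next we bound what one component can contribute in this way. Let $f$ attain its maximum $a$ at $c$, so that $f(c\oplus w)=a\prod_{i:w_i=1}u_i$ with $u_i\in[0,1]$. On the support of $f$,

$$D_f(c\oplus w)=\sum_{i:w_i=0}u_i+\sum_{i:w_i=1}\frac1{u_i}.$$

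For $0<u\le1$ we have $2^{-u}\le1-u/2$ and $u2^{-1/u}\le u/2$. Summing over the support of $f$, we obtain

$$\sum_{x:D_f(x)\le L}f(x)\le2^L\sum_xf(x)2^{-D_f(x)}=a2^L\prod_{i:u_i>0}\left(2^{-u_i}+u_i2^{-1/u_i}\right)\le a2^L.\tag{7}$$

Suppose that $f$ is concentrated at two or more states. One of them differs from $c$, so $u_i\ge1/L$ for some $i$. One of $c$ and $c\oplus e_i$ is odd, so $au_i\le1$. Hence $a\le L$, and the left side of (7) is at most $L2^L$.

Let $m_1$ count the components concentrated at no more than one state, and let $m_2$ count the others. At least $2^{n-1}-m_1$ states of $Z$ receive their concentrated contribution entirely from components of the second kind. Hence $(2^{n-1}-m_1)L2^L\le m_2L2^L$, and $m_1+m_2\ge2^{n-1}$. □

**Proposition 11.** *Let $n\ge5$, $b=\lceil\log_2n\rceil$ and $k=\lfloor n/b\rfloor$. If $0\le\varepsilon<1$ and $t:=(1+\varepsilon)/(1-\varepsilon)\le k$, then $r(n,\varepsilon)<2^{n-1}$.*

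*Proof.* Scale $p_\varepsilon$ to the function $q$ that equals $t$ on $Z$ and $1$ elsewhere. Partition $[n]$ into $k$ blocks of size at least $b$. Let $S$ be the set of states with all block parities even. Let $E_i\supset S$ be the set where all block parities except possibly the $i$-th are even.

The sets $E_i\setminus S$ are disjoint and consist of odd states. Each $E_i$ has $2|S|$ elements and is a disjoint union of at most $2^{1-b}|S|$ faces.

Choose $w_1=1$ and $w_2,\dots,w_k\in[0,1]$ with $\sum_iw_i=t$. Then $q-\sum_iw_i1_{E_i}$ is non-negative and vanishes on $E_1$. The complement of $E_1$ splits into $2^{n-1}-|S|$ edges along a coordinate of the first block. Since $k<2^{b-1}$,

$$\operatorname{rk}(q)\le2^{n-1}-|S|+k2^{1-b}|S|<2^{n-1}.\qquad\square$$

**Theorem 12.** (Loss of the maximal number of components) *Fix $\lambda>0$, and let $\delta=\lambda(\log_2n)/n^2$ and $\varepsilon=(1-2\delta)^n$. For all large $n$, we have $r(n,\varepsilon)=2^{n-1}$ if $\lambda<1$, and $r(n,\varepsilon)<2^{n-1}$ if $\lambda>1$.*

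*Proof.* The ratio of the two values of $p_\varepsilon$ is

$$\frac{1+\varepsilon}{1-\varepsilon}=(1+o(1))\frac n{\lambda\log_2n}.$$

For $L=\log_2n-3\log_2\log_2n$ we have $n/L+L2^L=(1+o(1))\,n/\log_2n$. Proposition 10 therefore applies if $\lambda<1$, and Proposition 11 applies if $\lambda>1$. □

An RBM, DBN or DBM with $h$ units in the layer next to the visible one produces mixtures of $2^h$ factorizing distributions. It can approximate $p_\varepsilon$ arbitrarily well only if $h\ge\log_2r(n,\varepsilon)$. By Theorem 6, the noisy test forces $h$ to grow linearly in $n$ for every fixed $\delta<\delta_c$. From $\delta_c$ on, counting components cannot force $h$ beyond about $2\log_2n$.

## 5 Conclusion

The parity distribution remains hard for mixture models long after its zeros have disappeared. It needs the maximal number of components until $\delta\sim(\log_2n)/n^2$, and a constant fraction of that number as long as $\delta=O(1/n)$. For fixed $\delta\le 1/2$, it needs exponentially many precisely when $\delta<(1-e^{-4G/\pi})/2$.

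Two quantities remain undetermined. From $\delta_c$ on, we know only that the number of components lies between $n$ and $n(n+2)$. Between $(2-\sqrt3)/4$ and $\delta_c$, we do not know the base of the exponential growth. It is at least $\sup_{0<s<1}(1-2\delta)^s\Lambda(s)$ by (5). Theorems 6 and 9 show that this expression is exact on both sides of that interval, and it would be interesting to know whether it is exact throughout.
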